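\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\let\eps\varepsilon
\def\tf{\widetilde{f}}
\def\tR{\widetilde{R}}
\def\tZ{\widetilde{Z}}
\def\tu{\widetilde{u}}
\def\tmu{\widetilde{\mu}}
\def\uk{\underline{k}}

\title{How much can workers lose from teleworking in a simple city equilibrium model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The semi-discrete city model of Achdou, Carlier, Petit and Tonon has two versions, without and with teleworking. We ask how much utility workers can lose in passing from the first to the second. Assume that commuting costs are nonnegative, that remote hiring is optional, that each technology is homogeneous with the same degree in both versions, and that the logit noise is at most the outside wage times the housing share. We prove that workers keep more than a fraction $1/\sqrt2$ of their utility, for every geography, every number of firms and every pair of equilibria, and that this constant is optimal. We also find the optimal fraction in terms of the housing share, the returns to labour and the wage premium of on-site work. For a local cut in commuting costs, no such floor exists.
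\end{abstract}

\textbf{Keywords:} spatial equilibria, teleworking, Braess paradox, price of anarchy.

\smallskip

\textbf{MS Classification: 91B72, 90B85.}

\section{Introduction}\label{sec-intro}

Teleworking gives firms one more way to produce and workers one more way to earn a wage. This does not imply that workers gain, because wages and rents adjust. Suppose that a firm replaces commuters from the centre by remote workers from the periphery. Revenues in the centre fall, residents spread outwards, and peripheral rents may rise although peripheral revenues do not. Since mobility equalizes utility, every worker is then worse off. The mechanism is akin to Bhagwati's immiserizing growth \cite{Bhagwati}. It relies on the presence of fixed factors other than labour; compare Caselli and Manning \cite{CM}.

\smallskip

The urban literature reports welfare effects of both signs. Workers gain in the models of Brueckner \cite{Brueckner} and Tsuboi \cite{Tsuboi}. Behrens, Kichko and Thisse \cite{BKT} and Kyriakopoulou and Picard \cite{KP} find that the amount of home working can be excessive. Monte, Porcher and Rossi-Hansberg \cite{MPR} estimate losses of two to three percent in cities which coordinate on little commuting. Sakai, Akamatsu and Satsukawa \cite{SAS} exhibit a paradox in which telecommuting interacts with congestion. These results concern particular geographies or calibrations. The model of Achdou, Carlier, Petit and Tonon \cite{ACPT} allows any shape of city, any number of firms and any commuting costs. Its authors prove existence of equilibria, and uniqueness when the consumption share is small, and they study teleworking numerically. The generality of their model suggests a question which, to our knowledge, has not been raised: \emph{over all cities, what is the largest loss that teleworking can inflict on workers?}

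\smallskip

We answer it for homogeneous technologies in which remote hiring is optional. These include the constant elasticity of substitution (CES) functions of \cite{ACPT}, with parameters that may vary across firms. Let $1-\theta$ be the budget share of housing and $\beta$ a lower bound on the degrees of homogeneity. Suppose that on-site wages are at most $V$ times remote wages, where $V=\infty$ is allowed. If commuting costs are nonnegative, and the noise $\sigma$ and the outside wage $w_0$ satisfy $\sigma\le(1-\theta)w_0$, then the utilities $u$ and $\tu$ without and with teleworking satisfy
\[
\tu\ \ge\ \kappa_V(\theta,\beta)\,u .
\]
The constant is given by an explicit minimization in one variable, it is optimal for each $(\theta,\beta,V)$, and
\[
\inf_{\theta,\beta}\kappa_\infty(\theta,\beta)=\frac1{\sqrt2}.
\]
Uniqueness of equilibria is not needed. The worst case is approached with two firms on a line and, when $V=\infty$, with an arbitrarily small share of teleworkers. For larger noise the bound holds with an extra factor, which cannot be dropped.

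\smallskip

The model for such worst-case statements is the price of anarchy of selfish routing, which bounds the severity of Braess's paradox independently of the network; see Roughgarden and Tardos \cite{RT} and Roughgarden \cite{Rough}. For $V=1$ our constant is in fact a power of Roughgarden's. For $V>1$ the worst case is no longer built on Pigou's two-link example, because the land released by one firm can house the employees of another. The proof accounts for this with one inequality for each level of wage loss, and combines these inequalities with a monotone weight.

\smallskip

Section \ref{sec-model} recalls the two models. The bound is proved in section \ref{sec-bound} and its optimality in section \ref{sec-opt}. Section \ref{sec-roads} compares teleworking with cheaper commuting. Two computations are deferred to the appendix.

\section{The model}\label{sec-model}

\subsection{Setting and assumptions}\label{assum}

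We follow \cite{ACPT}. A unit mass of identical workers lives in a compact set $X\subset\R^d$ of positive measure. Firm $i\in\{1,\dots,N\}$ is located at $y_i\in X$, and commuting to it from $x$ costs $c_i(x)$, where
\[
c_i\in C(X),\qquad c_i\ge0 .
\]
The index $0$ stands for independent work at home, with $c_0=0$ and a given wage $w_0>0$. Job choices are of logit type with noise $\sigma>0$. A worker who consumes $C$ and rents a surface $S$ has utility $C^\theta S^{1-\theta}$, with $\theta\in(0,1)$. Workers receive neither rents nor profits.

\smallskip

\textbf{Firms without teleworking.} We fix $\beta\in(0,1)$ and take production functions
\[
f_i(l)=A_il^{\beta_i},\qquad A_i>0,\quad \beta\le\beta_i<1 .
\]
Throughout, we write
\[
\alpha:=\frac\theta{1-\theta},\qquad \gamma:=\frac1{1-\beta},\qquad \gamma_i:=\frac1{1-\beta_i}\ge\gamma>1 .
\]
At wage $w$, the labour demand and the profit of firm $i$ are
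\begin{equation}\label{demand}
L_i(w)=\Big(\frac{\beta_iA_i}{w}\Big)^{\gamma_i},\qquad \pi_i(w)=\frac{1-\beta_i}{\beta_i}\,wL_i(w).
\end{equation}

\textbf{Firms with teleworking.} With $l$ on-site and $s$ remote workers, firm $i$ produces $\tf_i(l,s)$. The regularity and concavity conditions of \cite[Section 4]{ACPT} are in force, but they only serve to guarantee existence. Our assumption is that
\begin{equation}\label{hyp}
\tf_i \text{ is homogeneous of degree $\beta_i$},\qquad \tf_i(l,0)\ge f_i(l)\quad\text{for all } l\ge0 .
\end{equation}
Thus returns to scale are unchanged and the old way of producing remains available. The two kinds of labour may be gross substitutes or gross complements. The main example is the CES family
\begin{equation}\label{ces}
\tf_i(l,s)=A_i\big(l^{\rho_i}+B_is^{\rho_i}\big)^{\beta_i/\rho_i},\qquad B_i>0,\quad\rho_i\in(0,1).
\end{equation}

\subsection{Equilibria and utility}

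Without teleworking, wages $w_1,\dots,w_N$ determine the revenue and the choice probabilities
\[
R(x)=\sigma\log\sum_{i=0}^Ne^{\frac{w_i-c_i(x)}\sigma},\qquad p_i(x)=e^{\frac{w_i-c_i(x)-R(x)}\sigma}.
\]
The residential density and the labour supplies are
\begin{equation}\label{supply}
\mu=\frac{R^\alpha}{Z},\qquad Z=\int_XR^\alpha\dd x,\qquad l_i=\int_Xp_i\,\mu\dd x,\quad i=0,\dots,N .
\end{equation}
With teleworking, firm $i$ pays $w_i^1$ on site and $w_i^2$ remotely, and
\[
\tR=\sigma\log\Big(e^{\frac{w_0}\sigma}+\sum_{i=1}^Ne^{\frac{w_i^1-c_i}\sigma}+\sum_{i=1}^Ne^{\frac{w_i^2}\sigma}\Big),\qquad
p_i^1=e^{\frac{w_i^1-c_i-\tR}\sigma},\qquad p_i^2=e^{\frac{w_i^2-\tR}\sigma}.
\]
We set $\tZ=\int_X\tR^\alpha$, $\tmu=\tR^\alpha/\tZ$ and $l_i^j=\int_Xp_i^j\,\tmu$ for $j=1,2$. All supplies are positive, and
\begin{equation}\label{mass}
\sum_{i=0}^Nl_i=1,\qquad \sum_{i=1}^N(l_i^1+l_i^2)<1 .
\end{equation}

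\begin{defi}
An equilibrium without teleworking is a vector of positive wages such that $l_i=L_i(w_i)$ for $i\ge1$. An equilibrium with teleworking is a vector of positive wages such that $(l_i^1,l_i^2)$ maximizes $\tf_i(l,s)-w_i^1l-w_i^2s$ for $i\ge1$. The latter has premium at most $V\in[1,\infty]$ if $w_i^1\le Vw_i^2$ for all $i\ge 1$.
\end{defi}

Equilibria of both kinds exist by \cite[Theorem 3.2 and Appendix B]{ACPT}. The choice $V=\infty$ imposes no restriction.

A worker at $x$ occupies the surface $1/\mu(x)$ and consumes $\theta R(x)$. As $\alpha(1-\theta)=\theta$, the utility levels in the two models are
\begin{equation}\label{utility}
u=\theta^\theta Z^{1-\theta},\qquad \tu=\theta^\theta\tZ^{1-\theta}.
\end{equation}
Preferences are homogeneous of degree one, so $\tu/u$ is a ratio of real incomes.

\section{A floor on the utility of workers}\label{sec-bound}

\subsection{The constant}

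Fix $V\in[1,\infty]$ and define, for $t\ge0$,
\[
\psi(t):=(1+t)^{-\alpha},\qquad h(t):=\Big(1+\frac tV\Big)^\gamma,\qquad g(t):=\min_{1\le r\le V}r\Big(1+\frac tr\Big)^\gamma .
\]
The variable $t$ will be a normalized wage loss. The factor $\psi$ controls the fall in density that it causes. The factors $h$ and $g$ control the growth of a firm that suffers it, according to whether the firm stays on site or goes remote.

The minimum defining $g$ is attained at $r=\min\{V,\max\{1,(\gamma-1)t\}\}$. The function $g$ is continuous and strictly increasing, and
\begin{equation}\label{gh}
1\le h\le g,\qquad g(t)\ge1+\gamma t,\qquad g/h\ \text{ is nondecreasing}.
\end{equation}
The last property holds because $(1+t/r)/(1+t/V)$ is nondecreasing in $t$ for each $r\le V$.

For $t>0$, with $\psi,g,h$ evaluated at $t$, consider the quadratic polynomial
\begin{align}
P_t(k)&:=\big(1-(1-k)g\big)\big(kh-\psi\big)-\psi\,(h-1)\label{P1}\\
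&\phantom{:}=gh\Big[(k-\psi)\Big(k-1+\frac1g\Big)-\psi\,(1-k)\Big(1-\frac1h\Big)\Big].\label{P2}
\end{align}
Let $\uk(t):=\max\{1-1/g,\psi/h\}\in(0,1)$. By \eqref{P1}, $P_t$ is strictly increasing on $[\uk(t),\infty)$, with $P_t(\uk(t))\le0$ and $P_t(1)=h(1-\psi)>0$. Its largest root $k(t)$ therefore lies in $[\uk(t),1)$. This root is continuous in $t$, and $\uk(t)\to1$ as $t\to0$ and as $t\to\infty$. We may thus set
\begin{equation}\label{kappa}
k_V:=\min_{t>0}k(t)\in(0,1),\qquad \kappa_V=\kappa_V(\theta,\beta):=k_V^{1-\theta}.
\end{equation}
The two extreme cases are computed in Appendix A.

\begin{lem}\label{lem-const}
\begin{enumerate}
\item[(i)] With $\nu:=\alpha(1-\beta)$,
\[
k_1=\min_{0\le m\le1}\big(1-m+m^{1+\nu}\big)=1-\nu(1+\nu)^{-\frac{1+\nu}\nu}.
\]
\item[(ii)] $k_\infty=k(t^*)=\psi(t^*)$, where $t^*$ is the only solution of $\psi+1/g=1$ for $V=\infty$. If $\beta^\alpha+\beta^\gamma\le1$, then $\kappa_\infty$ is the positive root of
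\[
\kappa^{\frac1{1-\theta}}+\kappa^{\frac1{\theta(1-\beta)}}=1 .
\]
\item[(iii)] $\kappa_\infty(\theta,\beta)>1/\sqrt2$ for all $\theta,\beta$, and $\kappa_\infty(1/2,\beta)\to1/\sqrt2$ as $\beta\to0$.
\end{enumerate}
\end{lem}

The number $1/k_1$ is the expression found in \cite{Rough} for the price of anarchy with latencies of degree $\nu$.

\subsection{Two inequalities}

Fix an equilibrium without teleworking, and an equilibrium with teleworking whose premium is at most $V$. Define
\begin{equation}\label{eta}
\eta:=\min\Big\{1,\ (1-\theta)\log\big(e^{w_0/\sigma}+N\big)\Big\}.
\end{equation}
Note that $\eta=1$ if $\sigma\le(1-\theta)w_0$. Let also
\[
W:=\sigma\log\Big(e^{\frac{w_0}\sigma}+\sum_{i=1}^Ne^{\frac{w_i^2}\sigma}\Big),\qquad M:=\max\{W,(\alpha+1)\sigma\}.
\]
Since $\alpha+1=1/(1-\theta)$, we have
\begin{equation}\label{WM}
\tR\ge W\ge\eta M,\qquad w_i^2\le W\le M .
\end{equation}
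We measure the wage loss at firm $i$ by
\[
t_i:=\frac{(w_i-v_i)_+}M,\qquad\text{where } v_i:=\max\{w_i^1,w_i^2\},
\]
and we put $t_0:=0$. The first inequality says that a firm whose wages fall must employ more people.

\begin{lem}\label{lem-firm}
If $t_i>0$, then
\[
\frac{l_i^1}{h(t_i)}+\frac{l_i^2}{g(t_i)}\ \ge\ l_i .
\]
\end{lem}

\begin{proof}
Optimality along the ray through $(l_i^1,l_i^2)$ and homogeneity show that the wage bill $w_i^1l_i^1+w_i^2l_i^2$ equals $\beta_i\tf_i(l_i^1,l_i^2)$. The profit is therefore $(1-\beta_i)/\beta_i$ times the wage bill. By \eqref{hyp}, this profit is at least $\pi_i(w_i^1)\ge\pi_i(v_i)$. With \eqref{demand}, we obtain
\[
v_il_i^1+w_i^2l_i^2\ \ge\ v_iL_i(v_i)=v_i\,l_i\Big(\frac{w_i}{v_i}\Big)^{\gamma_i}.
\]
Let $r:=v_i/w_i^2\in[1,V]$. By \eqref{WM}, $w_i/v_i=1+t_iM/v_i\ge1+t_i/r$. Hence
\[
l_i^1+\frac{l_i^2}{r}\ \ge\ l_i\Big(1+\frac{t_i}r\Big)^\gamma .
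\]
Divide by $(1+t_i/r)^\gamma$, and use $(1+t_i/r)^\gamma\ge h(t_i)$ and $r(1+t_i/r)^\gamma\ge g(t_i)$.
\end{proof}

The second inequality limits the number of commuters that the firms with the largest wage losses can attract. The geography enters the proof only here.

\begin{lem}\label{lem-land}
Let $t\ge0$ and $I:=\{i:t_i>t\}$. Then
\[
\tZ\Big(1-\sum_{i\in I}l_i^1\Big)\ \ge\ \eta^\alpha Z\sum_{i\notin I}\psi(t_i)\,l_i ,
\]
where the last sum includes $i=0$.
\end{lem}

\begin{proof}
For $\xi>0$, let
\[
\varphi(\xi):=\Big(1+\frac\sigma M\,(-\log\xi)_+\Big)^{-\alpha}.
\]
On $(0,1)$, $\varphi$ is increasing and $\varphi''(\xi)$ has the sign of $(\alpha+1)\frac\sigma M-1+\frac\sigma M\log\xi$, which is negative. On $[1,\infty)$, $\varphi=1$. So $\varphi$ is concave and nondecreasing. Since $\varphi(0^+)=0$, the ratio $\varphi(\xi)/\xi$ is nonincreasing. Put $z_i:=e^{-Mt_i/\sigma}$, so that $\varphi(z_i)=\psi(t_i)$.

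Fix $x\in X$ and let $\xi:=e^{(\tR-R)/\sigma}$. If $\xi<1$, then \eqref{WM} gives
\[
\frac{\tR}{R}=\frac{\tR}{\tR-\sigma\log\xi}\ \ge\ \frac W{W-\sigma\log\xi}\ \ge\ \frac{\eta M}{M-\sigma\log\xi}.
\]
Thus $\tR^\alpha\ge\eta^\alpha R^\alpha\varphi(\xi)$, and this is obvious if $\xi\ge1$.

Write $\xi=F+G$, where $F:=\sum_{i\in I}e^{(w_i^1-c_i-R)/\sigma}$. Then $1-\sum_{i\in I}p_i^1=G/(F+G)$. For $i\in I$ we have $w_i^1\le v_i=w_i-Mt_i$. For every $i\ge1$, since $c_i\ge0$,
\[
e^{\frac{w_i^1-c_i}\sigma}+e^{\frac{w_i^2}\sigma}\ \ge\ e^{\frac{v_i-c_i}\sigma}\ \ge\ z_i\,e^{\frac{w_i-c_i}\sigma}.
\]
Consequently
\[
F\le F_0:=\sum_{i\in I}p_iz_i,\qquad G\ge G_0:=\sum_{i\notin I}p_iz_i .
\]
Let $q:=\sum_{i\notin I}p_i>0$ and $\bar z:=G_0/q$. As $z_i<z_j$ whenever $i\in I$ and $j\notin I$, we have $F_0\le(1-q)\bar z$, that is $F_0+G_0\le\bar z$. The expression $\varphi(F+G)\,G/(F+G)$ is nonincreasing in $F$ and nondecreasing in $G$. Therefore
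\[
\varphi(\xi)\frac G{F+G}\ \ge\ \frac{\varphi(F_0+G_0)}{F_0+G_0}\,G_0\ \ge\ \frac{\varphi(\bar z)}{\bar z}\,G_0=q\,\varphi(\bar z)\ \ge\ \sum_{i\notin I}p_i\,\varphi(z_i),
\]
the last step being Jensen's inequality. We have shown that
\[
\tR^\alpha\Big(1-\sum_{i\in I}p_i^1\Big)\ \ge\ \eta^\alpha R^\alpha\sum_{i\notin I}\psi(t_i)\,p_i\qquad\text{on }X,
\]
and it remains to integrate.
\end{proof}

\subsection{The bound}

The inequalities of Lemmas \ref{lem-firm} and \ref{lem-land} are linear in the employment levels. We now show that, if $\tZ/Z$ is too small, a suitable combination of them contradicts \eqref{mass}.

\begin{thm}\label{thm-main}
Under the assumptions of paragraph \ref{assum}, consider any equilibrium without teleworking and any equilibrium with teleworking whose premium is at most $V\in[1,\infty]$. Then
\[
\tu\ \ge\ \eta^\theta\,\kappa_V(\theta,\beta)\,u ,
\]
with $\kappa_V$ and $\eta$ given by \eqref{kappa} and \eqref{eta}. In particular, if $\sigma\le(1-\theta)w_0$, every pair of equilibria satisfies $\tu>u/\sqrt2$.
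\end{thm}

\begin{proof}
Let $k:=\tZ/(\eta^\alpha Z)$. By \eqref{utility}, we have to prove that $k\ge k_V$. Assume that $k<k_V$; in particular $k<1$.

\smallskip

\textbf{Step 1: an impossible system.} No pair $(t,\lambda)\in(0,\infty)\times(0,1]$ satisfies both
\begin{equation}\label{forbidden}
(1-k)\,g(t)\le1-\lambda\psi(t)\qquad\text{and}\qquad(1-k\lambda)\,h(t)\le1-\lambda\psi(t).
\end{equation}
Indeed, these conditions read $1-(1-k)g\ge\lambda\psi$ and $kh-\psi\ge(h-1)/\lambda$. Both right-hand sides are nonnegative, so $k\ge\uk(t)$. Multiplying the two inequalities gives $P_t(k)\ge0$. Hence $k\ge k(t)\ge k_V$, a contradiction.

\smallskip

\textbf{Step 2: a monotone weight.} We construct a nonincreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=1$ such that, on $(0,\infty)$,
\begin{equation}\label{weight}
(1-k)\,g\ge1-\omega\psi\qquad\text{and}\qquad(1-k\omega)\,h\ge1-\omega\psi .
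\end{equation}
The function $\Lambda:=(1-(1-k)g)/\psi$ is continuous, and negative for large $t$. Moreover $\Lambda(t)<1$ for $t>0$, since otherwise $(t,1)$ would satisfy \eqref{forbidden}, because $h\le g$. For $t>0$, define
\[
\omega(t):=\max_{s\ge t}\Lambda(s)_+ .
\]
The first inequality in \eqref{weight} follows from $\omega\ge\Lambda$. The second is clear where $\omega=0$. Suppose that it fails at some $t>0$, and write $\lambda:=\omega(t)=\Lambda(s)>0$ with $s\ge t$. The function $H:=(1-\lambda\psi)/h$ then satisfies
\[
H(t)>1-k\lambda,\qquad H(s)=(1-k)\frac{g(s)}{h(s)}.
\]
If $H(s)\ge H(t)$, then $(s,\lambda)$ satisfies \eqref{forbidden}. If $H(s)<H(t)$, then $H(t)>(1-k)g(t)/h(t)$ by \eqref{gh}, and $(t,\lambda)$ satisfies \eqref{forbidden}. Both cases contradict Step 1.

\smallskip

\textbf{Step 3: counting workers.} Let $0=s_0<s_1<\dots<s_n$ be the distinct values of $t_0,\dots,t_N$. Write $\omega_i:=\omega(t_i)$ and $\psi_i:=\psi(t_i)$. By Lemma \ref{lem-land},
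\[
k\sum_{t_i>s_j}l_i^1+\sum_{t_i\le s_j}\psi_il_i\ \le\ k,\qquad j=0,\dots,n .
\]
Multiply the $j$-th inequality by $\omega(s_j)-\omega(s_{j+1})$ if $j<n$, and by $\omega(s_n)$ if $j=n$. These coefficients are nonnegative and add up to $1$. Summing over $j$, we get
\[
\sum_{t_i=0}l_i+\sum_{t_i>0}\big[k(1-\omega_i)\,l_i^1+\omega_i\psi_il_i\big]\ \le\ k .
\]
By \eqref{mass}, $(1-k)\sum_{t_i>0}(l_i^1+l_i^2)<1-k$. Adding this gives
\[
\sum_{t_i=0}l_i+\sum_{t_i>0}\big[(1-k\omega_i)\,l_i^1+(1-k)\,l_i^2+\omega_i\psi_il_i\big]\ <\ 1 .
\]
By \eqref{weight} and Lemma \ref{lem-firm}, each bracket is at least
\[
(1-\omega_i\psi_i)\Big(\frac{l_i^1}{h(t_i)}+\frac{l_i^2}{g(t_i)}\Big)+\omega_i\psi_il_i\ \ge\ l_i .
\]
So $\sum_{i=0}^Nl_i<1$, which contradicts \eqref{mass}. The last assertion of the theorem follows from the case $V=\infty$ and Lemma \ref{lem-const}(iii).
\end{proof}

The teleworking simulations of \cite{ACPT} use $\theta=\beta=0.7$, $w_0=12$ and $\sigma=0.1$, for which $\eta=1$. Evaluating \eqref{kappa} at these parameters gives the following approximate values.

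\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$V$ & $1$ & $2$ & $5$ & $\infty$\\ \hline
$\kappa_V(0.7,0.7)$ & $0.938$ & $0.925$ & $0.906$ & $0.841$\\ \hline
\end{tabular}
\end{center}

\section{Optimality}\label{sec-opt}

\subsection{Two firms on a line}

To build examples, we choose the teleworking wages first and fit the technologies to them.

\begin{lem}\label{lem-fit}
Let $X$, $c_i$, $w_0$, $\sigma$, $\theta$, $\beta_i$ and positive wages $(w_i^1,w_i^2)$ be given. Let $l_i^1,l_i^2$ be the resulting supplies and $n_i:=l_i^1+w_i^2l_i^2/w_i^1$. For every $\eps>0$, there are CES technologies \eqref{ces} for which these wages form an equilibrium with teleworking, and for which
\[
L_i(w)=\zeta_i\,n_i\Big(\frac{w_i^1}w\Big)^{\gamma_i}\quad\text{for all }w>0,\qquad\text{with } |\zeta_i-1|\le\eps .
\]
\end{lem}

\begin{proof}
For $\rho_i=\rho\in(0,1)$, take
\[
B_i:=\frac{w_i^2}{w_i^1}\Big(\frac{l_i^2}{l_i^1}\Big)^{1-\rho},\qquad
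\beta_iA_i:=w_i^1\,n_i\,\big((l_i^1)^{\rho-1}n_i\big)^{-\beta_i/\rho}.
\]
Then $(l_i^1)^\rho+B_i(l_i^2)^\rho=(l_i^1)^{\rho-1}n_i$, which gives $\nabla\tf_i(l_i^1,l_i^2)=(w_i^1,w_i^2)$. By concavity, the wages form an equilibrium. As $\rho\to1$, $\beta_iA_i\to w_i^1n_i^{1-\beta_i}$, and we conclude with \eqref{demand}.
\end{proof}

\begin{thm}\label{thm-sharp}
Let $\theta,\beta\in(0,1)$, $V\in[1,\infty]$ and $\kappa>\kappa_V(\theta,\beta)$. There is a city $X\subset\R$ with at most two firms, costs $c_i(x)=|x-y_i|$, CES technologies of degree $\beta$ and $\sigma\le(1-\theta)w_0$, with the following property. It has an equilibrium with teleworking, of premium at most $V$, such that $\tu<\kappa u$ for every equilibrium without teleworking. In particular, the constant $1/\sqrt2$ in Theorem \ref{thm-main} cannot be improved.
\end{thm}

\begin{proof}
Assume first that $1<V<\infty$. Fix $t>0$, let $k:=k(t)$, and let $r\in[1,V]$ attain the minimum in $g(t)$. Since $h(t)>1$ and $1-1/g(t)\le k<1$, formula \eqref{P2} shows that $k>\psi(t)$. The numbers
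\[
a:=\frac{\psi(t)(1-k)}{k(1-\psi(t))},\qquad b:=\frac{k-\psi(t)}{k(1-\psi(t))}
\]
are therefore positive. They satisfy
\begin{equation}\label{ab}
a+b=1,\qquad \frac a{\psi(t)}+b=\frac1k,\qquad \frac a{h(t)}+\frac b{g(t)}=1-bk,
\end{equation}
where the last identity is $P_t(k)=0$ in the form \eqref{P2}.

\smallskip

\textbf{Step 1: the city with teleworking.} For small $\eps>0$, take $w_0=1$, $\sigma=\eps^2$ and $D:=t+1$. The city $X$ is the union of a centre, a periphery and two workplaces:
\[
X_c:=[0,a\eps^2],\qquad X_p:=[D,D+b\eps^2],\qquad y_1:=1-r,\qquad y_2:=1-V+2\eps .
\]
Note that $y_1,y_2\le0$. Choose the wages
\[
(w_1^1,w_1^2):=(r,1+\eps),\qquad (w_2^1,w_2^2):=(V,1),
\]
whose premium is at most $V$. At $x\ge0$, commuting to firm $1$ yields $1-x$ and commuting to firm $2$ yields $1+2\eps-x$. The best option is thus to commute to firm $2$ on $X_c$, and to telework for firm $1$ on $X_p$. In both cases the margin is at least $\eps/2$, which is large compared with $\sigma$. As $\eps\to0$, we get $\tR\to1$ uniformly on $X_c\cup X_p$, and
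\[
\eps^{-2}\tZ\to1,\qquad (l_1^1,l_1^2)\to(0,b),\qquad(l_2^1,l_2^2)\to(a,0).
\]
Lemma \ref{lem-fit} provides technologies which make these wages an equilibrium and satisfy, for every $s\ge0$,
\begin{equation}\label{limL}
L_1(r+s)+L_2(V+s)\ \to\ \ell(s):=\frac b{r(1+s/r)^\gamma}+\frac a{h(s)} .
\end{equation}
The function $\ell$ is strictly decreasing, and $\ell(t)=1-bk$ by \eqref{ab}.

\smallskip

\textbf{Step 2: the same city without teleworking.} For each $\eps$, pick any equilibrium without teleworking. The function $R$ is $1$-Lipschitz, and $R\ge1$ on $X_p$. We claim that $\liminf_{\eps\to0}R(0)\ge1+t$.

Otherwise, there is $s\in(0,t)$ such that $R(0)\le1+s$ along a sequence $\eps\to0$. Then $w_1\le r+s$ and $w_2\le V+s$, so that by \eqref{limL}
\[
\liminf\,(l_1+l_2)\ \ge\ \ell(s)\ >\ 1-bk .
\]
On $X_p$ we have $w_i-c_i\le1+s-D<0$ for $i=1,2$, so $p_1+p_2\to0$ uniformly there. On $X_c$ we have $R\le1+t$ for small $\eps$, whence
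\[
\int_{X_p}\mu\ \ge\ \frac b{a/\psi(t)+b}=bk .
\]
Thus $\limsup(l_1+l_2)\le1-bk$, a contradiction.

The claim gives $\liminf\eps^{-2}Z\ge a/\psi(t)+b=1/k$, that is
\[
\limsup_{\eps\to0}\ \tZ/Z\ \le\ k(t).
\]
Taking for $t$ a minimizer in \eqref{kappa} proves the theorem when $1<V<\infty$.

\smallskip

\textbf{Step 3: the extreme values of $V$.} If $V=1$, then $r=1$ and we simply remove firm $2$. In Step 1 we now have $(l_1^1,l_1^2)\to(0,1)$, so that $L_1(1+s)\to(1+s)^{-\gamma}=\ell(s)$. Step 2 is unchanged.

If $V=\infty$, apply the construction with a finite premium $V'$ and with $t=t^*$ from Lemma \ref{lem-const}. As $V'\to\infty$, the values $g(t^*)$ and $h(t^*)$ for $V'$ tend to those for $V=\infty$. The root $k(t^*)$ for $V'$ therefore tends to $k_\infty$. The last assertion follows from Lemma \ref{lem-const}(iii).
\end{proof}

\begin{rem}
In the last construction $k\to\psi(t^*)$, hence $b\to0$. The worst loss is thus approached with a vanishing share of teleworkers. Almost everybody works for the distant firm $2$, whose wage mostly pays for commuting and whose demand barely reacts to net revenues. Revenues in the centre are then set by the small firm $1$, and they drop when it goes remote.
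\end{rem}

\begin{rem}
Independent workers are not essential. Take $w_0=1/2$, and add a firm at the point $D$ with both wages equal to $1$. Step 1 is unaffected. If the degree $\beta_3$ of this firm is close enough to $1$, Lemma \ref{lem-fit} allows us to have $\beta_3A_3\ge1-\eps$. Without teleworking, $L_3(w_3)\le1$ then forces $w_3\ge1-\eps$. So $R\ge1-o(1)$ on $X_p$, which suffices for Step 2. The same loss occurs, while the share of independent workers tends to $0$ in both equilibria.
\end{rem}

These examples use disconnected cities and, for $V>1$, firms with different aptitudes for teleworking. We do not determine the best constant for convex cities or for identical firms.

\subsection{Large noise}

For fixed $w_0$, $\sigma$ and $N$, the factor $\eta^\theta$ in Theorem \ref{thm-main} tends to $0$ as $\theta\to1$. The next result, proved in Appendix B, shows that this reflects the model. For one firm, $V=\infty$ and small $\eta^\theta$, the bound has the right order up to an absolute constant.

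\begin{prop}\label{prop-noise}
Let $N=1$, and let $\theta$, $\beta$, $w_0$, $\sigma$ be such that $2\sqrt e\,\eta^\theta<1$. There is a city $X\subset\R$, with cost $|x-y_1|$ and a CES technology of degree $\beta$, having a pair of equilibria for which $\tu\le2\sqrt e\,\eta^\theta u$.
\end{prop}

\section{Comparison with cheaper commuting}\label{sec-roads}

Teleworking is often represented as a fall in commuting costs. The worst cases of these two changes are different. In this section there is no teleworking, and hats denote an equilibrium of the city with lower costs $\hat c_i\le c_i$.

\subsection{A uniform cut (zero noise)}

Here we take $\sigma=0$, so that $R=\max_{0\le i\le N}(w_i-c_i)$. An equilibrium then consists of positive wages and measurable shares $p_i\ge0$ with $\sum_{i=0}^Np_i=1$. We require that $p_i>0$ only where $R=w_i-c_i$, and that the supplies \eqref{supply} satisfy $l_i=L_i(w_i)$ for $i\ge1$.

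\begin{prop}
If $\sigma=0$ and $\hat c_i=\tau c_i$ for all $i$, with $\tau\in[0,1)$, then $\hat u\ge\kappa_1(\theta,\beta)\,u$. Equality holds for some city with $N=1$ and $\tau=0$.
\end{prop}

\begin{proof}
Set $\hat w_0:=w_0$, $I:=\{i:\hat w_i<\tau w_i\}$ and $Y:=\{\hat R<\tau R\}$. If $\hat p_i(x)>0$ with $i\in I$, then $\hat R=\hat w_i-\tau c_i<\tau R$ at $x$, so $x\in Y$. If $p_j(x)>0$ with $j\notin I$, then $\hat R\ge\hat w_j-\tau c_j\ge\tau R$ at $x$, so $x\notin Y$. Since $Y$ is a sublevel set of the ratio $\hat\mu/\mu$ of two probability densities,
\[
\sum_{i\in I}\hat l_i\ \le\ \int_Y\hat\mu\ \le\ \int_Y\mu\ \le\ \sum_{i\in I}l_i .
\]
But $\hat l_i>l_i$ for $i\in I$, by \eqref{demand}. Hence $I$ is empty.

Where $p_i>0$, we therefore have $\hat R\ge\hat w_i-\tau c_i\ge(\hat w_i/w_i)R$. For $i\ge1$, put $m_i:=\min\{1,l_i/\hat l_i\}$, so that $(\hat w_i/w_i)^\alpha=(l_i/\hat l_i)^{\alpha/\gamma_i}\ge m_i^\nu$. We conclude with the link-by-link estimate used for selfish routing in \cite{CSS}:
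\[
\frac{\hat Z}Z\ \ge\ l_0+\sum_{i=1}^Nl_im_i^\nu\ =\ 1-\sum_{i=1}^N\hat l_i\big(m_i-m_i^{1+\nu}\big)\ \ge\ k_1 .
\]

Equality comes from Pigou's example. Let $m$ attain the minimum in Lemma \ref{lem-const}(i), and take $w_0=1$, $L_1(w)=w^{-\gamma}$ and $w_1=m^{-1/\gamma}$. Let $X$ consist of two disjoint intervals of lengths $m^{1+\nu}$ and $1-m$, with $c_1=0$ on the first and $c_1=w_1$ on the second. Then $w_1$ is an equilibrium, with $Z=1$ and $l_1=m$. For $\tau=0$, the wage $\hat w_1=1$ with $\hat p_1=1$ is an equilibrium, and $\hat Z=m^{1+\nu}+1-m=k_1$.
\end{proof}

\subsection{A local cut}

\begin{prop}
For all $\theta,\beta\in(0,1)$ and $\kappa>0$, there are a city with one firm of degree $\beta$ and $0<\sigma\le(1-\theta)w_0$, costs $0\le\hat c_1\le c_1$, and an equilibrium for $\hat c_1$, such that $\hat u<\kappa u$ for every equilibrium for $c_1$.
\end{prop}

\begin{proof}
Let $w_0=1$, $T\ge2$ and $K>0$, and let $X$ consist of two disjoint intervals of length $1/2$. Take $\hat c_1=K$ everywhere, $c_1=K$ on the first interval and $c_1=K+T$ on the second. Choose $A_1$ so that $\hat w_1=K+2$ is an equilibrium, that is $L_1(K+2)=1/(1+e^{-1/\sigma})$. Then $\hat Z\le3^\alpha$.

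Suppose that an equilibrium for $c_1$ has $R\le T$ on the first interval, hence on $X$. Then $w_1\le K+T$. On the second interval, $p_0\ge1/2$ and $\mu\ge T^{-\alpha}$. Thus
\[
1=l_0+l_1\ \ge\ \frac{T^{-\alpha}}4+\frac1{1+e^{-1/\sigma}}\Big(\frac{K+2}{K+T}\Big)^\gamma ,
\]
which is false for $\sigma$ small and $K$ large. For such a choice, every equilibrium has $Z\ge T^\alpha/2$, and $T$ is arbitrary.
\end{proof}

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem-const}}

(i) For $V=1$ we have $g=h=(1+t)^\gamma$, and the roots of $P_t$ are $0$ and $1-1/g+\psi/g$. Set $m:=1/g\in(0,1)$, so that $\psi=m^\nu$. The minimum of $1-m+m^{1+\nu}$ is attained when $m^\nu=1/(1+\nu)$.

\smallskip

(ii) For $V=\infty$ we have $h=1$ and $k(t)=\max\{\psi,1-1/g\}$. The first function decreases from $1$ to $0$ and the second increases from $0$ to $1$, so the minimum is attained where they meet. Hence $\kappa_\infty=(1+t^*)^{-\theta}$. For $t\le t':=1/(\gamma-1)$ we have $g=(1+t)^\gamma$, and $\psi(t')+1/g(t')=\beta^\alpha+\beta^\gamma$. If this number is at most $1$, then $t^*\le t'$ and $(1+t^*)^{-\alpha}+(1+t^*)^{-\gamma}=1$. This is the announced equation.

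\smallskip

(iii) By \eqref{gh}, $g(t^*)>1+t^*$, so that
\[
\kappa_\infty^{1+\alpha}+\kappa_\infty^{1+1/\alpha}=(1+t^*)^{-\alpha}+(1+t^*)^{-1}>1 .
\]
To deduce that $\kappa_\infty>1/\sqrt2$, it suffices to prove that
\[
\Psi(\alpha):=2^{-\alpha/2}+2^{-1/(2\alpha)}\le\sqrt2 .
\]
As $\Psi(\alpha)=\Psi(1/\alpha)$, we may take $\alpha=e^s$ with $s\ge0$. Then $\Psi'(\alpha)$ has the sign of $(\log2)\sinh s-2s$. This convex function of $s$ vanishes at $0$, and is first negative and then positive. Hence $\Psi\le\max\{\Psi(1),\Psi(\infty)\}=\sqrt2$. Finally, for $\theta=1/2$ and small $\beta$, part (ii) gives $\kappa_\infty^2+\kappa_\infty^{2\gamma}=1$, so $\kappa_\infty\to1/\sqrt2$ as $\beta\to0$. \qed

\subsection*{B. Proof of Proposition \ref{prop-noise}}

Let $W_0:=\sigma\log(e^{w_0/\sigma}+1)$. Since $\eta<1$, we have $\eta=\theta W_0/(\alpha\sigma)$. The function $2^{1-\theta}(e/\theta)^\theta$ is maximal at $\theta=1/2$. Therefore
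\[
\chi:=2\Big(\frac{eW_0}{\alpha\sigma}\Big)^\alpha\qquad\text{satisfies}\qquad
\chi^{1-\theta}=2^{1-\theta}\Big(\frac{e\eta}\theta\Big)^\theta\le2\sqrt e\,\eta^\theta<1 .
\]
In particular $\alpha\sigma>w_0$. The number $\delta:=\frac12e^{w_0/\sigma-\alpha}$ thus lies in $(0,\frac12)$, and
\begin{equation}\label{delta}
W_0^\alpha/\delta<\chi\,(\alpha\sigma)^\alpha<(\alpha\sigma)^\alpha .
\end{equation}

For large $T$, let $D:=T+\sqrt T$ and $y_1:=-T^2$. Take $X:=\{y_1\}\cup X_c\cup X_p$, where
\[
X_c:=\Big[0,\ \frac{1-\delta}{\delta T}\Big(\frac{W_0}T\Big)^\alpha\Big],\qquad X_p:=\Big[D,\ D+\frac1T\Big].
\]
Choose $w_1^1:=T^2+T$ and $w_1^2:=1/T$, and let $T\to\infty$. On $X_c$, $\tR/T\to1$ and $p_1^1\to1$. On $X_p$, $\tR\to W_0$ and $p_1^1\to0$. Hence $T\tZ\to W_0^\alpha/\delta$ and $n_1\to1-\delta$. We fit the technology by Lemma \ref{lem-fit}, with $\eps=1/T$.

In the model without teleworking, let $\bar w=T^2+D+O(1)$ be the wage for which $R(D)=\alpha\sigma$. Since $\bar w/w_1^1\to1$, the demand $L_1(\bar w)$ tends to $1-\delta$. At the wage $\bar w$,
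\[
T\int_{X_c}R^\alpha\to\frac{1-\delta}\delta\,W_0^\alpha,\qquad T\int_{X_p}R^\alpha\to(\alpha\sigma)^\alpha,\qquad p_0\to2\delta\ \text{ on }X_p .
\]
By \eqref{delta}, more than half of the population lives in $X_p$ in the limit, so the limit of the supply $l_1$ is less than $1-\delta$. For large $T$, demand therefore exceeds supply at $\bar w$. As the wage tends to infinity, demand tends to $0$ and supply to $1$, so there is an equilibrium $w_1>\bar w$. Since $Z$ increases with the wage, this equilibrium has $\liminf TZ\ge(\alpha\sigma)^\alpha$. By \eqref{delta}, $\tZ/Z\le\chi$ for large $T$, and \eqref{utility} gives the result. \qed

\end{document}
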